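\documentclass[12pt]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\dd}{\mathrm{d}}

\begin{document}

\title{Deciding which observables of a rational system\\ can be super-linearized}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We call an observable of a control system closable if, together with finitely many hidden observables, it obeys a linear system. A system is super-linearizable exactly when its coordinates are closable. The number of hidden observables needed to close an observable has no bound in terms of dimension and degrees, even for quadratic systems in three variables. For rational systems with real algebraic coefficients, in any dimension, we give an algorithm that finds all closable rational observables up to any prescribed degree. It follows that one can compute the part of a finite rational dictionary that extends to an exact linear or bilinear Koopman model, and decide whether such a system, if it has no real poles, is super-linearizable. For a constant input vector field, one can also compute the least number of nonlinear terms that remain after closable observables are adjoined.
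\end{abstract}

\section{Introduction}

The systems studied here are of the form
\begin{equation}\label{eq:sys}
\dot x=f(x)+ug(x),
\end{equation}
with $x\in\R^n$ and with $f,g$ rational vector fields. A super-linearization of~\eqref{eq:sys} adjoins to the state finitely many functions, the observables, in such a way that the enlarged state obeys a linear system. Belabbas~\cite{B} divides the observables into {\em visible} ones, which supply the nonlinear terms of $f$, and {\em hidden} ones, which are needed to close the equations. He determines the least number of visible observables, and Ko and Belabbas~\cite{KB} determine the least dimension of the linear system. Both results assume that a super-linearization exists.

The nonlinear terms of $f$ are available whether or not one exists. We can thus ask of any system which of these terms, and more generally which observables, are closed by finitely many hidden ones. Consider, for $\kappa>0$,
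\begin{equation}\label{eq:ex}
\begin{cases}
\dot w&=-w^2\\
\dot y_1&=\kappa wy_2\\
\dot y_2&=\kappa wy_1.
\end{cases}
\end{equation}
Its nonlinear terms are $w^2$, $wy_1$ and $wy_2$. We have
$$
\frac{d}{dt}\,w^j(y_1\pm y_2)=(\pm\kappa-j)\,w^{j+1}(y_1\pm y_2).
$$
None of the three terms can be closed, since each has derivatives of arbitrarily high degree. The combination $w(y_1+y_2)$, however, can be closed precisely when $\kappa$ is an integer, and it then requires the $\kappa-1$ hidden observables $w^j(y_1+y_2)$, $2\le j\le\kappa$.

The example displays two difficulties. If we differentiate an observable and wait for a linear relation, then the dimension and the degrees do not tell us when to give up. Moreover, we do not know which of infinitely many combinations to differentiate. This paper resolves both. Given $f$ with real algebraic coefficients and an integer $d$, we compute a {\em single} linear differential equation with constant coefficients that is satisfied, when $u=0$, by {\em every} closable rational observable of degree at most $d$.

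It is classical that an output can be reproduced by a linear or a bilinear system only if its iterated Lie derivatives span a finite-dimensional space~\cite{CFI,FK,LM}. These criteria do not say how to check the condition. For polynomial vector fields, Belabbas and Chen~\cite{BC} give a sufficient condition for super-linearizability, and van den Essen~\cite{vdE} gives a decision procedure in the plane. Katayama and Susuki~\cite{KS} show that a bilinear embedding requires a finite-dimensional Lie algebra, and Lyakhov~\cite{Ly} decides that condition for planar polynomial vector fields; integers playing the role of $\kappa$ occur in his analysis. Haseli and Cort\'es~\cite{HC} compute the largest invariant subspace {\em inside} a dictionary, which is our problem with no hidden observables allowed. Degree bounds for polynomial solutions of algebraic differential equations of higher order are known when an indicial polynomial does not vanish identically~\cite{VZ}. We need no such hypothesis, and no restriction on the dimension.

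The proof has three steps. In the first, we expand a general trajectory as a formal series at $t=\infty$. We show that if a function tends to a limit which does not depend on the initial state, then the limit belongs to a finite computable set (Proposition~\ref{prop:limit}). In the second, we deduce from this the possible leading exponents of the series and a lattice containing all of their frequencies (Lemmas~\ref{lem:leading} and~\ref{lem:group}). The third step deals with the observable being unknown. We cover the observables of degree at most $d$ by finitely many computable families, and show that a closable observable forces an expansion of an entire family containing it (Proposition~\ref{prop:expand}). The exponents can then be computed from the family.

\paragraph*{Notation and conventions}
We write $(f,g)$ for system~\eqref{eq:sys}, $L_fh=\frac{\partial h}{\partial x}f$ for the Lie derivative, and $\N=\{0,1,\dots\}$. A rational function has degree at most $d$ if it is a ratio of two polynomials of degree at most $d$. Observables are smooth functions on a nonempty open set $\Omega\subseteq\R^n$ on which the rational functions under discussion have no poles. Since an identity between rational functions does not depend on $\Omega$, we do not mention this set further. The inputs of our algorithms have real algebraic coefficients. We use freely that factorization, elimination, irreducible decomposition and quantifier elimination are effective over the algebraic numbers.

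\section{Statement of the main results}

We first make precise what it means to close an observable.

\begin{definition}[Closable observables]
A finite vector $p$ of observables is {\em closed} for $(f,g)$ if
$$
L_fp=Mp+b\qquad\text{and}\qquad L_gp=c
$$
for a constant matrix $M$ and constant vectors $b,c$. It is {\em bilinearly closed} if the second equation is relaxed to $L_gp=M'p+c$, with $M'$ constant. An observable is {\em closable}, respectively {\em bilinearly closable}, if it is an affine function of such a vector.
\end{definition}

Thus a closed vector obeys $\dot p=Mp+cu+b$ along every trajectory. Its entries are only required to be smooth. We call $h$ {\em $f$-finite} if the functions $L_f^jh$, $j\geq0$, span a finite-dimensional space. By taking for $p$ a basis of this space, we see that
\begin{equation}\label{eq:crit}
h\text{ is closable}\iff h\text{ is $f$-finite and all }L_gL_f^jh\text{ are constant.}
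\end{equation}
Similarly, $h$ is bilinearly closable if and only if it lies in a finite-dimensional space invariant under $L_f$ and $L_g$. Our main result is the following.

\begin{theorem}\label{th:main}
There is an algorithm which, given a rational vector field $f$ on $\R^n$ with real algebraic coefficients and an integer $d\geq0$, returns a nonzero polynomial $\chi\in\Q[s]$ such that, for every $h\in\R(x_1,\dots,x_n)$ of degree at most $d$,
$$
h\text{ is $f$-finite}\iff\chi(L_f)h=0.
$$
\end{theorem}

The coefficients of $h$ are arbitrary real numbers. By~\eqref{eq:crit}, the closable observables of degree at most $d$ are the solutions of
\begin{equation}\label{eq:eqs}
\chi(L_f)h=0,\qquad \frac{\partial}{\partial x}L_gL_f^jh=0\quad(0\le j<\deg\chi).
\end{equation}
After clearing denominators, these are finitely many polynomial equations in the coefficients of $h$.

A {\em dictionary} is the real span $U$ of finitely many given rational functions with real algebraic coefficients. We let $U^c$ and $U^b$ be its subspaces of closable and of bilinearly closable observables.

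\begin{theorem}\label{th:dict}
Given rational $f,g$ with real algebraic coefficients and a dictionary $U$, one can compute $U^c$ and $U^b$, together with a closed and a bilinearly closed vector whose entries span spaces containing $U^c$ and $U^b$ respectively.
\end{theorem}

We now return to the nonlinear terms of the system. A super-linearizable system has constant $g$~\cite[Theorem~1]{B}, and we make this assumption in the next definition.

\begin{definition}[Open observables]
Let $g$ be constant. A {\em partial super-linearization} of $(f,g)$ is a representation
$$
f(x)=Ax+a+Gp(x)+Hq(x),
$$
where $A,a,G,H$ are constant, $p$ is closed and $q$ is any vector of observables. The entries of $q$ are its {\em open observables}.
\end{definition}

The dynamics of $(x,p)$ is then linear except for the term $Hq(x)$. Let $\cA$ be the space of affine functions and let $U_f$ be spanned by $\cA$ and the entries of $f$. For a super-linearizable system, the least number of visible observables found in~\cite{B} is $\dim U_f-\dim\cA$. The next result holds without super-linearizability, and counts the nonlinear terms that cannot be closed.

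\begin{theorem}\label{th:open}
Let $f,g$ be rational vector fields with real algebraic coefficients and no real poles.
\begin{enumerate}
\item It is decidable whether $(f,g)$ is super-linearizable with smooth observables.
\item If $g$ is constant, the least number of open observables over all partial super-linearizations of $(f,g)$ is
$$
\dim U_f-\dim(\cA+U_f^c).
$$
This number, and a partial super-linearization attaining it, can be computed.
\end{enumerate}
\end{theorem}

In Theorem~\ref{th:main} the observable varies and the vector field is fixed. The two cannot be exchanged.

\begin{proposition}\label{prop:undec}
No algorithm decides, given a vector field $f_\kappa(x)$ that is polynomial in $(\kappa,x)$ and a linear function $h(x)$, both with integer coefficients, whether $h$ is $f_\kappa$-finite for some real parameter vector $\kappa$.
\end{proposition}

\section{Proof of the main results}

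\subsection{Proof of Theorem~\ref{th:main}}

Let $k=\overline\Q$, $K=k(x_1,\dots,x_n)$ and $L=L_f$. A {\em differential subfield} is a field between $k$ and $K$ that is invariant under $L$.

We begin with the series in which trajectories will be expanded. They are Hahn series, as used in asymptotic differential algebra~\cite{ADH}. Choose a total order on the additive group of $k$, compatible with addition, and an algebraically closed field $C\supseteq k$. The formal monomials
$$
e^{\mu t}t^j\ell^i,\qquad(\mu,j,i)\in k\times\Q\times\Q,
$$
are ordered lexicographically. Here $\ell$ stands for $\log t$, and we call $\mu$ the {\em frequency}. Let $\cH=\cH(C)$ consist of the formal sums of monomials, with coefficients in $C$, in which every nonempty subset of the support has a largest element. Let $\cH_0$ consist of the sums not involving $\ell$. Both are algebraically closed fields~\cite{ML}.

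We write $y\prec z$ and $y\preceq z$ to compare leading monomials, with $0$ below every monomial, and $o(1)$ for a series $\prec1$. The series $\preceq1$ form a ring, on which taking the constant term is a homomorphism to $C$. We call it {\em reduction}. The derivations $\partial$ and $\theta$ act termwise by
$$
\partial\,(e^{\mu t}t^j\ell^i)=\Big(\mu+\frac jt+\frac i{t\ell}\Big)e^{\mu t}t^j\ell^i,
\qquad \theta=t\ell\,\partial .
$$
Every $k$-derivation of $C$ acts on $\cH$ through the coefficients. It commutes with $\partial$ and $\theta$, and annihilates $t$ and $\ell$.

\begin{lemma}\label{lem:hahn}
The following hold.
\begin{enumerate}
\item[(a)] The kernel of $\partial$ is $C$. If $0\ne y\prec1$, then $y\preceq\theta y\prec1$.
\item[(b)] If $y$ has leading monomial $e^{\mu t}t^j\ell^i$, then $\partial^ry=(\mu^r+o(1))y$ for all $r\geq0$. If $\mu=0$, then also $(t\partial)^ry=(j^r+o(1))y$.
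\item[(c)] The derivation $\partial$ maps $\cH_0[\ell]$ onto itself.
\item[(d)] If $y_1,\dots,y_m\prec1$ are linearly independent over $C$, they are annihilated by an operator $1+b_1\theta+\dots+b_m\theta^m$ with all $b_i\preceq1$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Suppose the leading monomial $e^{\mu t}t^j\ell^i$ of $y$ is not $1$. The leading term of $\theta y$ is that of $y$ multiplied by $\mu t\ell$ if $\mu\ne0$, by $j\ell$ if $\mu=0\ne j$, and by $i$ otherwise. This gives the inequalities. Applied to a series minus its constant term, it gives the kernel.

(b) We have $(\partial-\mu)y\prec y$, and $z\prec y$ implies $\partial z\prec y$. When $\mu=0$, the same is true with $t\partial$ and $j$ in place of $\partial$ and $\mu$. Now use induction on $r$.

(c) Terms of $\cH_0$ with frequency zero are integrated one by one, and $t^{-1}$ gives $\ell$. On the series in $\cH_0$ without such terms, write $\partial=\partial_0+\partial_1$, where $\partial_0$ multiplies each term by its frequency and $\partial_1$ differentiates the power of $t$. Since $\partial_1$ divides each monomial by $t$, the series $\sum_r(-\partial_0^{-1}\partial_1)^r\partial_0^{-1}$ is well defined, and it inverts $\partial$. Hence each $y\in\cH_0$ equals $\partial z+c/t$ with $z\in\cH_0$ and $c\in C$. The identity
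$$
y\ell^r=\partial\Big(z\ell^r+\frac{c\,\ell^{r+1}}{r+1}\Big)-\frac{rz}{t}\ell^{r-1}
$$
concludes by induction on $r$.

(d) By (a), the operator $R_1=1-(y_1/\theta y_1)\theta$ has coefficients $\preceq1$ and kernel $Cy_1$. The series $R_1y_2,\dots,R_1y_m$ are therefore $\prec1$ and independent. By induction they are annihilated by an operator $R'$ of the stated form and of order at most $m-1$. The product $R'R_1$ has coefficients $\preceq1$ and maps $1$ to $1$, as required.
\end{proof}

\begin{definition}[Generic expansion]
An {\em expansion} of a differential subfield $F$ is a $k$-embedding $\phi:F\to\cH$ with $\phi L=\partial\phi$, for some order on $k$ and some $C$. It is {\em generic} if there are a transcendence basis $z_1,\dots,z_r$ of $F$ over $k$ and $k$-derivations $\xi_1,\dots,\xi_r$ of $C$ with $\det(\xi_i\phi(z_j))\ne0$.
\end{definition}

The derivations $\xi_i$ play the role of derivatives with respect to the initial state. Genericity says that the formal trajectory carries a full set of constants of integration.

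Adjoin indeterminates $t,\ell$ to $K$, and set $Lt=1$, $L\ell=1/t$ and $\theta=t\ell L$ on $K(t,\ell)$. On $\cH$, let $\zeta=\frac{\partial}{\partial\ell}-t\partial$. Both $\frac{\partial}{\partial\ell}$ and $t\partial$ have commutator $t\partial$ with $\theta$, so $\zeta$ commutes with $\theta$. Moreover $\zeta t=-t$, $\zeta\ell=0$ and $\theta\ell=\ell$. For a generic expansion, the matrix obtained by applying
\begin{equation}\label{eq:ders}
\xi_1,\dots,\xi_r,\ \zeta,\ \theta
\end{equation}
to $\phi(z_1),\dots,\phi(z_r),t,\ell$ is thus block triangular and invertible. These $r+2$ series are consequently algebraically independent over $k$, and $\phi$ extends to an embedding of $F(t,\ell)$ commuting with $\theta$. Each derivation in~\eqref{eq:ders} annihilates $k$, commutes with $\theta$ and preserves the set of series $\prec1$.

We call $c\in k$ an {\em asymptotic root} of a nonzero polynomial $R\in\cH[s]$ if $R(c)$ is $\prec$ the largest coefficient of $R$. Such a polynomial has a root $c+o(1)$ in $\cH$. Indeed, up to a scalar it is a product of factors $s-a$ with $a\preceq1$ and $s/a-1$ with $a\succ1$, and $c$ is a root of the reduction of this product.

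The next result is the source of all our bounds.

\begin{proposition}\label{prop:limit}
Given a nonzero $R\in K(t,\ell)[s]$, one can compute a finite set $\Sigma(R)\subset k$ with the following property. If $\phi$ is a generic expansion of $F$ and $R\in F(t,\ell)[s]$, then every asymptotic root of $\phi(R)$ belongs to $\Sigma(R)$.
\end{proposition}

\begin{proof}
Let $\rho$ be a root of $R$ in an algebraic closure of $K(t,\ell)$, to which $\theta$ extends uniquely. Compute the least $m$ for which $\rho,\theta\rho,\dots,\theta^m\rho$ are algebraically dependent over $k$, and their irreducible relation $P\in k[Y_0,\dots,Y_m]$. Write $P_i=\partial P/\partial Y_i$. If $P_0=0$, set $\Sigma_\rho=\emptyset$. Otherwise, let $X\subseteq k^{2m+1}$ be the Zariski closure of
$$
\big\{(Y,b): P(Y)=0,\ P_0(Y)\ne0,\ b_i=P_i(Y)/P_0(Y)\text{ for }1\le i\le m\big\},
$$
and let $\Sigma_\rho$ be the set of values of $Y_0$ on $X\cap\{Y_1=\dots=Y_m=0\}$. We define $\Sigma(R)$ as the union of the sets $\Sigma_\rho$.

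We first show that $\Sigma_\rho$ is finite. This is an instance of the generic validity of Whitney's condition (a)~\cite{Wh}, and we give the argument. The form $\dd Y_0+\sum_{i\geq1}b_i\,\dd Y_i$ vanishes on a dense open subset of $X$. Its pullback to a resolution of singularities $\tilde X\to X$ therefore vanishes identically. On each irreducible component of $\{Y_1=\dots=Y_m=0\}\subseteq\tilde X$ we obtain $\dd Y_0=0$, so $Y_0$ is constant there. Since $\tilde X\to X$ is onto, $\Sigma_\rho$ is finite. It is computed by elimination.

Now let $c$ be an asymptotic root of $\phi(R)$ and let $a=c+o(1)$ be a root. For a suitable $\rho$, the map $\phi$ extends to an embedding of $F(t,\ell)(\rho)$ sending $\rho$ to $a$. This extension commutes with $\theta$, because derivations extend uniquely to algebraic extensions. Put $\mathbf a=(a,\theta a,\dots,\theta^ma)$. Then $P(\mathbf a)=0$ and $P_m(\mathbf a)\ne0$. For each derivation $\delta$ in~\eqref{eq:ders}, we have $\delta a\prec1$ because $c\in k$, and
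\begin{equation}\label{eq:var}
\sum_{i=0}^mP_i(\mathbf a)\,\theta^i(\delta a)=0.
\end{equation}

The derivations~\eqref{eq:ders} restrict to a basis of the $\cH$-valued $k$-derivations of the image of $F(t,\ell)(\rho)$. Since $a,\dots,\theta^{m-1}a$ are algebraically independent, the matrix with entries $\delta\theta^ia=\theta^i\delta a$, $0\le i<m$, has rank $m$. We can thus choose $y_1,\dots,y_m$ among the series $\delta a$ with $\det(\theta^{i-1}y_j)\neq0$. Up to a scalar, only one nonzero operator in $\theta$ of order at most $m$ annihilates them. Comparing~\eqref{eq:var} with Lemma~\ref{lem:hahn}(d), we conclude that $P_0(\mathbf a)\ne0$ and that $b_i:=P_i(\mathbf a)/P_0(\mathbf a)\preceq1$.

The point $(\mathbf a,b)$ satisfies the equations of $X$ and has entries $\preceq1$. Its reduction is a $C$-point of $X$ with $Y=(c,0,\dots,0)$. By the Nullstellensatz, there is also a $k$-point with this value of $Y$. Hence $c\in\Sigma_\rho$.
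\end{proof}

We apply the proposition first to the leading monomials of an expansion.

\begin{lemma}\label{lem:leading}
Given a finite-dimensional $k$-subspace $W\subset K$, one can compute finite sets $\Lambda(W),J(W)\subset k$ with the following property. If $\phi$ is a generic expansion of $F\supseteq W$ and $0\ne w\in W$, then the leading monomial $e^{\mu t}t^j\ell^i$ of $\phi(w)$ has $\mu\in\Lambda(W)$ and $j\in J(W)$.
\end{lemma}

\begin{proof}
Solving $\dim W$ linear equations in $\dim W+1$ unknowns, we find a nonzero operator $\sum_ra_rL^r$ that annihilates $W$ and has coefficients in the differential subfield generated by $W$. Put $y=\phi(w)$. By Lemma~\ref{lem:hahn}(b),
$$
\sum_r\phi(a_r)(\mu^r+o(1))=0.
$$
Hence $\mu$ belongs to $\Lambda(W):=\Sigma(\sum_ra_rs^r)$.

For each $\lambda\in\Lambda(W)$, rewrite $\sum_ra_r(L+\lambda)^r$ as $\sum_ra_{\lambda,r}(tL)^r$. The series $e^{-\mu t}y$ is annihilated by $\sum_r\phi(a_{\mu,r})(t\partial)^r$. By Lemma~\ref{lem:hahn}(b) again, $j\in\Sigma(\sum_ra_{\mu,r}s^r)$. We take for $J(W)$ the union of the sets $\Sigma(\sum_ra_{\lambda,r}s^r)$.
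\end{proof}

We also need to control the frequencies that are not leading. Grigoriev and Singer~\cite{GS} showed that the exponents of a generalized power series solving an algebraic differential equation lie in a finitely generated group. For generic expansions, generators can be computed in advance.

\begin{lemma}\label{lem:group}
Given $w\in K$, one can compute a finite set $\Delta(w)\subset k$ such that, for every generic expansion $\phi$ of a field containing $w$, all frequencies occurring in $\phi(w)$ lie in the additive group generated by $\Delta(w)$.
\end{lemma}

\begin{proof}
Compute a nonzero $P\in k[Y_0,\dots,Y_n]$ vanishing at $(w,Lw,\dots,L^nw)$. For a multi-index $\beta$, let $w_\beta$ be the value at this point of the derivative of $P$ of order $\beta$. With $e_i$ the unit multi-indices, set
$$
R_\beta(s)=\sum_{i=0}^nw_{\beta+e_i}s^i.
$$
Let $\Delta(w)$ be the union of $\Lambda(\operatorname{span}\{w_\beta\})$ and of the sets $\Sigma(R_\beta)$ with $R_\beta\ne0$. Let $\Gamma$ be the group it generates.

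Suppose that $y=\phi(w)$ has a frequency outside $\Gamma$. Since $k^*$ contains a copy of $\Q/\mathbb Z$, there is a character $\psi:(k,+)\to k^*$ that is trivial on $\Gamma$ and nontrivial on this frequency. Multiplying every term of frequency $\lambda$ by $\psi(\lambda)$ defines an automorphism $\sigma$ of $\cH$ that commutes with $\partial$. The series $\eta=\sigma y-y$ is nonzero, and its leading frequency $\mu$ satisfies $\psi(\mu)\ne1$. In particular $\mu\notin\Gamma$.

Write $\mathbf y=(y,\partial y,\dots,\partial^ny)$ and consider the polynomials
$$
G(Y)=P(\mathbf y+\eta Y)=\sum_\beta\phi(w_\beta)\eta^{|\beta|}\frac{Y^\beta}{\beta!},
\qquad
\tilde G(Y)=P(\sigma\mathbf y+\eta Y).
$$
The coefficients of $\tilde G$ are obtained by replacing $\phi(w_\beta)$ with $\sigma\phi(w_\beta)$. This does not change their leading terms, since each nonzero $\phi(w_\beta)$ has its leading frequency in $\Gamma$. After division by a largest coefficient of $G$, the two polynomials therefore have the same nonzero reduction $\bar G\in C[Y]$.

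On the other hand, $\tilde G$ is the translate of $G$ by the vector $(\partial^i\eta/\eta)_i$, whose reduction is $v=(1,\mu,\dots,\mu^n)$. Hence $\bar G(Y+v)=\bar G(Y)$. In characteristic zero this implies
\begin{equation}\label{eq:dir}
\sum_i\mu^i\frac{\partial\bar G}{\partial Y_i}=0.
\end{equation}
Since $\bar G(0)=0$, some monomial $Y^{\beta+e_{i_0}}$ occurs in $\bar G$. The vanishing of the coefficient of $Y^\beta$ in~\eqref{eq:dir} then says that $\mu$ is an asymptotic root of $\phi(R_\beta)\neq0$. By Proposition~\ref{prop:limit}, $\mu\in\Delta(w)$, which is a contradiction.
\end{proof}

We now introduce the families of observables. Let $U$ be the space of polynomials over $k$ of degree at most $d$, and let $\cP=U\times(U\setminus\{0\})$. For $\alpha=(P,Q)\in\cP$, put $h_\alpha=P/Q$. The {\em order} of $h\in K$ is the least $m$ for which $h,Lh,\dots,L^mh$ are algebraically dependent over $k$. It is at most $n$. The parameters of the observables of order at most $m$ form the computable Zariski closed set
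$$
Z_m=\{\alpha\in\cP:\ \dd h_\alpha\wedge\dd Lh_\alpha\wedge\dots\wedge\dd L^mh_\alpha=0\}.
$$
For an irreducible component $S$ of $Z_m$, let $K_S$ be the field generated over $k$ by the functions $h_\alpha$, $\alpha\in S$.

We will use the following observation twice. Let $k\subseteq F\subseteq K$ be a field. Choose a basis of the $F$-span of $U$, and let $P^{[i]}\in F$ be the coordinates of $P\in U$. They depend $k$-linearly on $P$, and
\begin{equation}\label{eq:coord}
P/Q\in F\iff P^{[i]}Q^{[j]}=P^{[j]}Q^{[i]}\ \text{ for all }i,j.
\end{equation}
In that case $P/Q=P^{[i]}/Q^{[i]}$ for some $i$.

\begin{lemma}\label{lem:ratio}
One can compute a finite-dimensional $k$-subspace $W\subset K_S$ such that every $h_\alpha$, $\alpha\in S$, is a ratio of two elements of $W$.
\end{lemma}

\begin{proof}
Such a space exists: take $F=K_S$ above, and the span of all coordinates of elements of $U$. To find one, enumerate the finite lists of rational expressions in the $h_\alpha$, $\alpha\in S$. For the span $W$ of each list, decide by quantifier elimination whether every $(P,Q)\in S$ admits $w,w'\in W$ with $w'\ne0$ and $Pw'=Qw$.
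\end{proof}

Suppose that $h\in K$ is $f$-finite. Decomposing $h=\sum_\lambda h^\lambda$ into generalized eigenvectors of $L$, with $\lambda\in k$, we obtain the exponential polynomial
\begin{equation}\label{eq:flow}
e^{tL}h=\sum_\lambda e^{\lambda t}\sum_j\frac{t^j}{j!}(L-\lambda)^jh^\lambda.
\end{equation}
The other members of a family containing $h$ need not be $f$-finite. The next result shows that they can nevertheless be expanded along with $h$.

\begin{proposition}\label{prop:expand}
Let $h=h_{\alpha_0}$ be $f$-finite and of order $m$, and let $S$ be an irreducible component of $Z_m$ containing $\alpha_0$. For every order on $k$, there is a generic expansion $\phi$ of a differential subfield $F\supseteq K_S$ with $\phi(h)=e^{tL}h$.
\end{proposition}

\begin{proof}
If $m=0$, then $K_S=k$ and there is nothing to prove. Let $m\geq1$.

\smallskip\noindent{\em Step 1: expansion of $h$.}
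Let $C$ be an algebraic closure of $K$. Every element of the algebra $k[h,Lh,\dots]$ is $f$-finite. On this algebra, $\phi=e^{tL}$ is a homomorphism into $\cH_0$ by the Leibniz rule, and $\phi L=\partial\phi$. It is injective, as evaluation at $t=0$ shows. The functions $z_i=L^ih$, $0\le i<m$, form a transcendence basis of its fraction field. Choose $k$-derivations $\xi_i$ of $C$ with $\xi_iz_j=\delta_{ij}$. The exponential polynomial $\det(\xi_i\phi(z_j))$ equals $1$ at $t=0$, so it is nonzero.

Let $F_0$ be the algebraic closure of $k(z_0,\dots,z_{m-1})$ in $K$. It is a differential subfield. Since $\cH_0$ is algebraically closed, $\phi$ extends to a generic expansion $F_0\to\cH_0$. The derivations $\partial/\partial z_i$ act on $F_0$, and we set
$$
\mathcal M=L^m-\sum_{i<m}\frac{\partial(L^mh)}{\partial z_i}L^i.
$$
By the chain rule, the series $y_i=\xi_i\phi(h)\in\cH_0$ solve the linear equation $\phi(\mathcal M)y=0$, where $\phi(\mathcal M)$ is obtained by expanding the coefficients and replacing $L$ with $\partial$. Their Wronskian is the nonzero determinant above.

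\smallskip\noindent{\em Step 2: deformations of $h$.}
Let $\alpha(\epsilon)$ be a formal arc in $S$ with $\alpha(0)=\alpha_0$, and write
$$
h_\epsilon:=h_{\alpha(\epsilon)}=h+\epsilon h_1+\epsilon^2h_2+\cdots\in K[[\epsilon]].
$$
We let $L$ and $\dd$ act on the coefficients of such series. We claim that
\begin{equation}\label{eq:tri}
\mathcal Mh_r\in F_0[\,L^ih_{r'}:\ i<m,\ 1\le r'<r\,]\qquad\text{for all }r\geq1.
\end{equation}
For $\Phi\in F_0$, consider the Taylor series
$$
T(\Phi)=\sum_\beta\frac1{\beta!}\frac{\partial^{|\beta|}\Phi}{\partial z^\beta}\prod_{i<m}(L^ih_\epsilon-z_i)^{\beta_i}\in K[[\epsilon]].
$$
It satisfies $\dd T(\Phi)=\sum_iT(\partial\Phi/\partial z_i)\,\dd L^ih_\epsilon$. Setting $\omega_\epsilon=\dd h_\epsilon\wedge\dots\wedge\dd L^{m-1}h_\epsilon$, we get $\omega_\epsilon\wedge\dd T(\Phi)=0$. We also have $\omega_\epsilon\wedge\dd L^mh_\epsilon=0$, because the arc lies in $Z_m$.

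Suppose that $\Phi_0,\dots,\Phi_{r-1}\in F_0$ have been found with
$$
L^mh_\epsilon-\sum_{i<r}\epsilon^iT(\Phi_i)=\epsilon^r\Phi_r+O(\epsilon^{r+1})
$$
for some $\Phi_r\in K$. Applying $\omega_\epsilon\wedge\dd$ gives $\dd z_0\wedge\dots\wedge\dd z_{m-1}\wedge\dd\Phi_r=0$, so $\Phi_r\in F_0$. By induction, $L^mh_\epsilon=\sum_r\epsilon^rT(\Phi_r)$ with $\Phi_0=L^mh$ and all $\Phi_r\in F_0$. The coefficient of $\epsilon^r$ in this identity gives~\eqref{eq:tri}.

Let $F$ be the differential subfield generated by $F_0$ and the coefficients $h_r$ of all such arcs. The equations on the right of~\eqref{eq:coord} hold along each arc, since $h_\epsilon\in F[[\epsilon]]$. They thus hold on every irreducible curve in $S$ through $\alpha_0$. Any two points of an irreducible variety lie on an irreducible curve~\cite[\S6]{Mu}, so they hold on $S$. Hence $K_S\subseteq F$.

\smallskip\noindent{\em Step 3: expansion of $F$.}
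Let $A=\cH_0(\ell)$, regarded as an extension of $F_0$ through $\phi$. As $F_0$ is algebraically closed in $F$ and the characteristic is zero, $A\otimes_{F_0}F$ is a domain. Its fraction field $E$ carries a derivation extending both $\partial$ and $L$. Let $C_1$ be the field of constants of $E$, and let $B\subseteq E$ be the $C_1$-span of $\cH_0[\ell]$. This ring is closed under differentiation, and each of its elements has a primitive in it by Lemma~\ref{lem:hahn}(c).

We show by induction that $h_r\in B$. By~\eqref{eq:tri} and the induction hypothesis, $\mathcal Mh_r\in B$. Variation of constants, with the fundamental system $y_i\in\cH_0$, gives $b\in B$ with $\mathcal Mb=\mathcal Mh_r$. Then $h_r-b$ is a $C_1$-linear combination of the $y_i$, so $h_r\in B$.

It follows that $E$ is generated by $A$ and $C_1$. A differential field is linearly disjoint, over its own constants, from the constants of any differential extension~\cite[Ch.~II, \S1]{Ko}. Therefore $E$ is the fraction field of $A\otimes_CC_1$. For the same reason, this tensor product embeds in $\cH(C')$, where $C'$ is an algebraic closure of $C_1$. We obtain a differential embedding $E\to\cH(C')$. Its restriction to $F$ is an expansion extending $\phi$.

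It remains to check genericity. A transcendence basis $z'_1,\dots,z'_e$ of $F$ over $F_0$ is also one of $E$ over $A$. So is a transcendence basis $c_1,\dots,c_e$ of $C_1$ over $C$. The $C$-derivations $\xi_i'=\partial/\partial c_i$ of $C'$ annihilate $A$, and consequently $\det(\xi'_i\phi(z'_j))\ne0$. Extend the $\xi_i$ to $C'$. The matrix obtained by applying $(\xi,\xi')$ to $(\phi(z),\phi(z'))$ is block triangular with invertible diagonal blocks.
\end{proof}

We can now assemble the algorithm.

\begin{proof}[Proof of Theorem~\ref{th:main}]
For each $m\le n$ and each irreducible component $S$ of $Z_m$, do the following.
\begin{enumerate}
\item[(1)] Compute the space $W$ of Lemma~\ref{lem:ratio}. Let $\Gamma$ be the group generated by the sets $\Delta(w)$, for $w$ in a basis of $W$.
\item[(2)] List the elements $\lambda_1,\dots,\lambda_N$ of $\Gamma$ that are convex combinations, with rational weights, of differences of two elements of $\Lambda(W)$. These are points of a lattice lying in a bounded polytope of a finite-dimensional $\Q$-subspace of $k$, so the list is finite and computable. Put $\pi(s)=\prod_i(s-\lambda_i)$.
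\item[(3)] Set $\chi_0=1$. Given $\chi_i$, of degree $b$, let $W_i$ be the span of the products of $b+1$ elements of $W+LW+\dots+L^bW$. Choose a positive integer $n_i$ exceeding every integer that is a difference of two elements of $J(W_i)$, and put $\chi_{i+1}=\pi^{n_i}\chi_i$. Stop at $\chi_S:=\chi_N$.
\end{enumerate}
Each step terminates, whether or not $K_S$ has an expansion. The output $\chi$ is a nonzero common multiple in $\Q[s]$ of the polynomials $\chi_S$.

Let $h\in K$ be nonzero, $f$-finite and of degree at most $d$. Choose $S$ as in Proposition~\ref{prop:expand}, and write $h=w/w'$ with $w,w'\in W$. We show that $\chi_S(L)h=0$.

\smallskip\noindent{\em The frequencies of $e^{tL}h$ are among the $\lambda_i$.}
The series whose frequencies lie in $\Gamma$ form a subfield of $\cH$. By Proposition~\ref{prop:expand} and Lemma~\ref{lem:group}, it contains $\phi(w)/\phi(w')=e^{tL}h$. Now let $\mu$ be a vertex of the convex hull of the frequencies of $e^{tL}h$, taken in the $\Q$-vector space $k$. Choose a $\Q$-linear form $k\to\Q$ whose maximum on these frequencies is attained only at $\mu$. Order $k$ by this form, breaking ties lexicographically in a basis of its kernel. For this order, $\mu$ is the leading frequency of $e^{tL}h$. Since Proposition~\ref{prop:expand} holds for every order, Lemma~\ref{lem:leading} shows that $\mu$ is a difference of two elements of $\Lambda(W)$. This proves the claim.

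\smallskip\noindent{\em Each round of (3) removes a frequency.}
Fix an order and an expansion $\phi$ of $F$ from Proposition~\ref{prop:expand}. By the quotient rule, $\chi_i(L)h$ is a ratio of two elements of $W_i\subset F$. If it is nonzero, its expansion is an exponential polynomial with a leading monomial $e^{\lambda t}t^j$, where $j$ is the degree of the polynomial multiplying $e^{\lambda t}$. Lemma~\ref{lem:leading} gives $j<n_i$. Hence $\pi(\partial)^{n_i}$ removes the frequency $\lambda$, and it introduces no new one. There are at most $N$ frequencies, so $\chi_N(L)h=0$.

\smallskip\noindent{\em Real coefficients.}
Suppose that $h=P/Q\in\R(x)$, with $P,Q$ of degree at most $d$, is annihilated by $\psi(L)$ for a monic $\psi$, and not by $\chi(L)$. With $\deg\psi$ fixed, the conditions $Q\neq0$, $\psi(L)h=0$ and $\chi(L)h\ne0$ define a constructible set over $k$ in the coefficients of $P,Q,\psi$. It has a complex point, and hence a point over $k$. This contradicts what we have just proved. Conversely, $\chi(L)h=0$ plainly implies that $h$ is $f$-finite.
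\end{proof}

\subsection{Proof of Theorem~\ref{th:dict}}

\begin{proof}
Put a basis of $U$ over a common denominator and apply Theorem~\ref{th:main}. The equations~\eqref{eq:eqs} are linear on $U$ and determine $U^c$. A basis of $\sum_{j<\deg\chi}L_f^jU^c$ is the required closed vector.

We turn to $U^b$. Write $L_1=L_f$ and $L_2=L_g$. Let $V$ be the smallest space that contains $V_0=\R+U^b$ and is invariant under both operators. It is finite-dimensional, and we will bound its dimension. Set
$$
V_{i+1}=\R[L_1]V_i+\R[L_2]V_i.
$$
We do not know the spaces $V_i$, but we can compute dictionaries $U_i\supseteq V_i$. Namely, let $U_0=\R+U$ and $U_{i+1}=\R[L_1]U_i'+\R[L_2]U_i''$, where $U_i'$ and $U_i''$ are the subspaces of $f$-finite and $g$-finite elements of $U_i$, given by Theorem~\ref{th:main}. Choose $e\geq1$ so that, over a common denominator, the elements of $U_n$ have numerators of degree at most $e$. We claim that
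\begin{equation}\label{eq:bound}
\dim V\le e^n+n.
\end{equation}

Evaluation defines a rational map from $\C^n$ to the projective space of the dual of $V\otimes\C$. The closure $Y$ of its image is irreducible, lies in no hyperplane, and has dimension $n'\le n$. It is invariant under the linear flows dual to $L_1$ and $L_2$. Let $Y_i\subsetneq Y$ be the common zero set of $V_i$. Both flows carry $Y_{i+1}$ into $Y_i$.

Suppose that an irreducible component $Z$ of $Y_{i+1}$ has the dimension of $Y_i$. The Zariski closure of the set swept out from $Z$ by either flow is irreducible and contained in $Y_i$, so it equals $Z$. The elements of $V$ vanishing on $Z$ then form an invariant subspace containing $V_0$. This subspace is all of $V$, which is impossible. Hence the dimensions of the $Y_i$ decrease strictly until the sets are empty, and $Y_n=\emptyset$.

By Bertini's theorem, $n'$ general elements of $V_n\otimes\C$ therefore cut $Y$ in $\deg Y$ distinct points, all in the image of the evaluation map. Their numerators have at most $e^{n'}$ irreducible components of common zeros in $\C^n$, by B\'ezout's inequality, and each component accounts for at most one of these points. Thus $\deg Y\le e^n$. An irreducible projective variety lying in no hyperplane has degree greater than its codimension~\cite[Lecture~18]{Ha}. This gives~\eqref{eq:bound}.

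By~\eqref{eq:bound}, $V$ lies in the span of the words of length at most $e^n+n$ in $L_1,L_2$ applied to $U_0$. The largest subspace $V'$ of this span that is invariant under both operators is found by linear algebra. Then $U^b=U\cap V'$, and a basis of $V'$ is bilinearly closed.
\end{proof}

\subsection{Proof of Theorem~\ref{th:open} and Proposition~\ref{prop:undec}}

\begin{proof}[Proof of Theorem~\ref{th:open}]
A super-linearization in the sense of~\cite{B} consists of a smooth map $\iota(x)=(x,p(x))$ and a system $\dot z=A_\ell z+B_\ell u+D_\ell$ whose solutions from $\iota(x_0)$ are mapped to those of~\eqref{eq:sys} by the projection $\Pi$ on the first $n$ coordinates. Apply a constant input $u$ for a time $\epsilon$, and then the zero input for a time $t$. Differentiating once in $\epsilon$ and $j$ times in $t$, at zero, gives
$$
L_{f+ug}L_f^jx=\Pi A_\ell^j\big(A_\ell\iota(x)+B_\ell u+D_\ell\big).
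$$
By~\eqref{eq:crit}, the coordinates are closable. Conversely, if they are, complete $1,x_1,\dots,x_n$ to a basis of the span of $1$ and the $L_f^jx_i$. The added functions are the observables of a super-linearization. Thus $(f,g)$ is super-linearizable if and only if $\cA^c=\cA$, and Theorem~\ref{th:dict} decides this.

For the second item, let $\mathcal C$ be the vector space of all closable smooth observables. In a partial super-linearization, the open observables span the entries of $f$ modulo $\cA+\mathcal C$. Since $U_f\cap(\cA+\mathcal C)=\cA+U_f^c$, there are at least $\dim U_f-\dim(\cA+U_f^c)$ of them. The bound is attained by taking for $q$ a basis of a complement of $\cA+U_f^c$ in $U_f$, and for $p$ the closed vector of Theorem~\ref{th:dict}.
\end{proof}

The last proof encodes integers as exponents of solutions, a device familiar from decision problems for power series~\cite{DL}.

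\begin{proof}[Proof of Proposition~\ref{prop:undec}]
Given $P\in\mathbb Z[\kappa_1,\dots,\kappa_r]$, put $\kappa_0=-P(\kappa_1,\dots,\kappa_r)^2$ and consider
$$
\dot w=-w^2,\qquad\dot y_i=\kappa_iwy_i\quad(0\le i\le r),\qquad h=y_0+\dots+y_r.
$$
The $j$th Lie derivative of $h$ is $w^j\sum_i\kappa_i(\kappa_i-1)\cdots(\kappa_i-j+1)y_i$. Hence $h$ is $f_\kappa$-finite if and only if all $\kappa_i$ lie in $\N$, that is, if and only if $(\kappa_1,\dots,\kappa_r)$ is a zero of $P$ in $\N^r$. The existence of such a zero is undecidable~\cite{Ma}.
\end{proof}

\section{Summary and outlook}

A system that is not super-linearizable may still have observables that an exact finite-dimensional linear model predicts. For rational systems with real algebraic coefficients, we have shown that all such rational observables up to a given degree can be found, although the number of hidden observables they require depends on the arithmetic of the coefficients. This yields the part of a dictionary that extends to a linear or bilinear model, a test for super-linearizability, and the least number of open observables.

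The algorithm settles computability only, and we have not bounded its running time. It also requires a degree bound on the observables that are sought, though none on the hidden ones. Finally, our partial super-linearizations adjoin observables that evolve on their own. If the open observables may also drive the adjoined variables, one is led to compute all linear differential relations with constant coefficients among the coordinates. We do not know whether this can be done.

\end{document}
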